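\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\En}{\mathcal{E}_{\mathrm n}}
\newcommand{\Eq}{\mathcal{E}_{\mathrm q}}
\newcommand{\bud}{\mathfrak{B}}
\newcommand{\good}{\mathcal{G}}

\title{\textbf{Two Decibels Regained: Sign Measurements Are\\ Asymptotically Minimax in Noise-Limited Compressive Sensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Reducing a noisy measurement to its sign is commonly expected to cost a factor of at least $\pi/2$, or about $2$dB. We show that in \emph{compressive sensing} (CS) this cost can vanish. We consider unit-norm signals in $\mathbb{R}^N$ that are $K$-sparse in a known basis, $K\ge2$, corrupted by white Gaussian noise, and then acquired through $M$ randomized non-adaptive measurements. Let $L=\ln(N/K)$. When $KL\ll M\ll N$ and the signal-to-noise ratio satisfies $KL/M\ll\SNR\ll ML/K$, the minimax mean square error over all matrices and decoders is
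\[
(1+o(1))\,\frac{(K-1)L}{M\cdot\SNR},
\]
whether the measurements are kept as real numbers or reduced to their signs. The sign system does not use the SNR and has a polynomial-time decoder. Its rows are correlated, and this is necessary: with orthogonal rows, every choice of $1$-bit thresholds asymptotically loses a factor of at least $\pi/2$. Our bounds cover all bit-depths. For a budget of $\bud$ bits with $KL\ll\bud\ll N$, they locate the regime change described by Laska and Baraniuk at an SNR of order $\bud L/K$. Well below this level, as long as the error tends to zero, the optimal bit-depth is exactly one.
\end{abstract}

\section{Introduction}

The \emph{compressive sensing} (CS) framework~\cite{CRT,Don} has three ingredients: \emph{i}) a \emph{signal model}, here the set $\Sigma_K^*$ of unit-norm vectors in $\mathbb{R}^N$ with at most $K$ non-zero entries; \emph{ii}) a \emph{measurement matrix} $\Phi$ with rows $\phi_1,\dots,\phi_M$, where $M\ll N$; and \emph{iii}) a nonlinear \emph{decoder}. A physical device has noise at its input and quantizers at its output, so what it records is
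\begin{equation}\label{eq:model}
y_i=Q_i(\langle\phi_i,x+n\rangle),\qquad n\sim\mathcal N\Big(0,\frac{\sigma^2}{N}I_N\Big),
\end{equation}
where $Q_i$ is a $B$-bit scalar quantizer. The input signal-to-noise ratio is $\SNR=\sigma^{-2}$, with $\sigma>0$.

Laska and Baraniuk~\cite{LB} asked how a bit-budget $\bud=MB$ should be divided between $M$ and $B$. They identified a \emph{measurement compression} (MC) regime at high SNR, which favors a few precise measurements, and a \emph{quantization compression} (QC) regime at low SNR, which favors many coarse ones. Their analysis gives an upper bound for $B>1$ and for a decoder that is told the support. In their simulations the best choice was often $B=1$, and the transition moved to higher SNR as the budget grew. This leaves a basic question: \emph{how much does the best $1$-bit system lose to the best unquantized one?}

A rough calculation suggests an answer. Put $L=\ln(N/K)$. A coefficient of size $u$ has to announce one of about $N/K$ positions, which takes $L$ nats. Unquantized measurements supply about $Mu^2/(2\sigma^2)$ nats. Coefficients with energy below
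\begin{equation}\label{eq:theta}
\theta=\frac{2\sigma^2L}{M}
\end{equation}
are therefore lost, and the mean square error (MSE) is of order $K\theta$. A sign retains only a fraction $2/\pi$ of the information about a weak signal in Gaussian noise~\cite{VO}. One thus expects signs to raise the MSE by $\pi/2$, and by more if the large coefficients saturate the comparators.

We prove that this prediction is correct for matrices with orthogonal rows and wrong in general. Suppose that $KL\ll M\ll N$ and $KL/M\ll\SNR\ll ML/K$. Then \emph{$M$ sign measurements attain the minimax MSE of $M$ real-valued measurements, including the leading constant}. We also bound the minimax MSE at every other bit-depth, which shows where the QC regime ends.

The main idea is to let a block of measurements share one fine quantizer. Given $d$ linear measurements $w_1,\dots,w_d$, we quantize only their sum $S$ finely, and we compare each $w_i$ with a small multiple of $S$. If all but one fall short, then the remaining one must account for nearly all of $S$. An isolated spike is thereby located, signed and sized with $d+o(d)$ comparators. A sufficiently sparse matrix delivers its information in just such spikes.

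Section~\ref{sec:back} fixes the model and reviews earlier work. Section~\ref{sec:anal} states and interprets the results. Section~\ref{sec:sys} describes the acquisition system, and Section~\ref{sec:disc} discusses its limitations. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{CS Toolkit}

An \emph{$(M,B)$-system} consists of an $M\times N$ matrix, quantizers $Q_1,\dots,Q_M$ that each partition $\mathbb R$ into at most $2^B$ intervals, and a decoder. These may be random, but they are independent of $x$ and $n$, and the decoder knows their realization. A \emph{sign system} records $\sign(\Phi(x+n))$, with $\sign(0)=1$. We write $B=\infty$ when there is no quantizer. Define
\[
\MSE(x)=\E\|\hat x-x\|_2^2,\qquad R(M,B)=\inf_{(M,B)\text{-systems}}\ \sup_{x\in\Sigma_K^*}\MSE(x),
\]
where the expectation is over the noise and the system. Systems in the infimum may depend on $\sigma$. We write $\overline{\MSE}(x)$ for the average of $\MSE$ over all permutations of the entries of $x$; this is the error when the support is uniformly random, as in~\cite{LB}. Since the noise is white, any known orthonormal basis can replace the canonical one.

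The amplification of signal noise by a compressive matrix is called \emph{noise folding}~\cite{ACE,DLTB}. Without quantization, an error of order $\sigma^2KL/M$ is achievable and cannot be avoided by any matrix; see Price and Woodruff~\cite{PW} and Cand\`es and Davenport~\cite{CD}.

We use one standard recovery result. There is a matrix $\Psi$ with $O(K\ln(eN/K))$ rows such that $0.9\|u\|_2^2\le\|\Psi u\|_2^2\le1.1\|u\|_2^2$ for all $4K$-sparse $u$~\cite{BDDW}. Given $\Psi x+e$ with $x\in\Sigma_K^*$, the $t$-th iterate $\tilde x$ of the CoSaMP algorithm is $K$-sparse and satisfies~\cite{NT}
\begin{equation}\label{eq:cosamp}
\|\tilde x-x\|_2\le2^{-t}+20\|e\|_2 .
\end{equation}

\subsection{$1$-bit CS}

Sign measurements were introduced to CS in~\cite{BB}. Without noise, the best $\ell_2$ error is of order $K/M$ up to logarithmic factors~\cite{JLBB}. Efficient algorithms, multi-bit versions and instance-optimal versions are now available with similar precision~\cite{CY,CM26}. When the noise is comparable to the signal, Plan and Vershynin~\cite{PV} showed that signs attain the unquantized error up to a constant factor. For Gaussian matrices and particular decoders, the constants are computed in~\cite{TAH,SL}. Slawski and Li~\cite{SL} deduce that $B=1$ is the best use of a bit-budget for a linear estimator of the signal direction. Each of these guarantees gives up at least a constant factor to the best unquantized system.

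The closest precedent for our result is in channel coding. Koch and Lapidoth~\cite{KL} showed that the $2$dB loss of the $1$-bit Gaussian channel disappears at low SNR if the transmitter sends rare large pulses and the receiver uses a matching \emph{non-zero} threshold. We borrow this \emph{flash signaling}. Their receiver does not carry over, since our thresholds are zero and the signs and sizes of our pulses are set by the unknown signal. Correlation between comparator inputs is known to recover part of the loss in oversampled channels~\cite{KL2}, and analog combining ahead of comparators is studied in~\cite{BZEE}.

Several other components are standard. We use the hashing of Count-Sketch~\cite{CCF}, which Nakos~\cite{Nak} has applied to sign measurements. We first find a short list of candidates and then estimate their values, as in~\cite{Pri,FGM}. The second step uses dyadic trees~\cite{CMu}, companding~\cite{GN} and random rotations~\cite{SYKM}.

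\section{Analysis of Optimal Quantized CS Systems with Signal Noise}\label{sec:anal}

Our bounds involve a noise folding error and a quantization error,
\[
\En=\frac{(K-1)L}{M\cdot\SNR}=\frac{(K-1)\theta}{2},\qquad \Eq=\Big(\frac{K}{M2^B}\Big)^2 .
\]
They hold, for a large constant $C$, in the range
\begin{equation}\label{eq:range}
2\le K\le M,\qquad CKL\le M\le N/C,\qquad \En\le1/C .
\end{equation}
The sparsity $K$ may be fixed or may grow with $N$. The first two theorems are proved in Appendix~\ref{apx:main}.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C$ such that, whenever \eqref{eq:range} holds, every integer $B\ge1$ satisfies
\[
(1-\eta)\,\En\le R(M,\infty)\le R(M,B)\le(1+\eta)\,\En+C\,\Eq
\qquad\text{and}\qquad R(M,B)\ge\Eq/1000 .
\]
For $B=1$ the upper bound is attained by a sign system that does not depend on $\sigma$ and whose decoder uses a number of arithmetic operations polynomial in $N$.
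\end{theorem}

The term $\En$ is the energy of the coefficients that cannot be located, and it does not involve $B$. The term $\Eq$ reflects the finite number of quantization cells, and it does not involve the noise. For $B=1$ the ratio $\Eq/\En$ is of order $\SNR\cdot K/(ML)$. When this ratio is small, signs and real numbers have the same minimax error to leading order.

The comparison extends from the worst signal to each individual signal.

\begin{theorem}\label{thm:each}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. To every unquantized system with $M$ measurements there corresponds a sign system with $\lfloor(1+\eta)M\rfloor$ measurements such that, whenever \eqref{eq:range} holds,
\[
\MSE_{\rm sign}(x)\le\overline{\MSE}_{\rm unquantized}(x)+\eta\,\En+C(K/M)^2\qquad\text{for all }x\in\Sigma_K^* .
\]
The sign system depends on the given one only through the distribution of its matrix. It does not depend on $\sigma$, and its decoder runs in polynomial time.
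\end{theorem}

The unquantized system may be tuned to the amplitudes of $x$ and may use unlimited computation. Note that the term $\eta\En$ is small relative to the minimax error, but it need not be small relative to the error at an easy signal.

The analysis in~\cite{LB} assumes that $\Phi$ has orthogonal rows. Without quantization this costs nothing, because only the row space matters. With quantization it forces the classical loss, as we prove in Appendix~\ref{apx:orth}.

\begin{theorem}\label{thm:orth}
For every $\eta\in(0,1)$ there is a constant $C$ such that, whenever \eqref{eq:range} holds, every $(M,1)$-system whose rows are pairwise orthogonal satisfies
\[
\sup_{x\in\Sigma_K^*}\MSE(x)\ge\Big(\frac\pi2-\eta\Big)\En ,
\]
whatever its thresholds and decoder.
\end{theorem}

We now return to the bit-budget. Let $R_B=R(\lfloor\bud/B\rfloor,B)$, and let $B^*$ be any minimizer of $R_B$ over $1\le B\le\bud$.

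\begin{corollary}\label{cor:regime}
Put
\[
\mathcal E_1=\frac{(K-1)L}{\bud\cdot\SNR},\qquad \rho=\frac{\SNR}{\bud L/K}.
\]
Consider a sequence of parameters with $2\le K\le\bud$, $\bud/(KL)\to\infty$, $\bud/N\to0$ and $\mathcal E_1\to0$.
\begin{enumerate}
\item[i)] \emph{QC regime.} If $\rho\to0$, then $R_B\sim B\,\mathcal E_1$ for each fixed $B$, and eventually $B^*=1$.
\item[ii)] \emph{MC regime.} If $\rho\to\infty$ and $\ln\rho=o(\bud/(KL))$, then $B^*\sim\frac12\log_2\rho$ and $R_{B^*}\sim B^*\mathcal E_1$.
\end{enumerate}
\end{corollary}

Both regimes of~\cite{LB} therefore survive optimization over all matrices, interval quantizers and decoders. The transition SNR is proportional to the budget, which agrees in direction with the simulations there. Every \emph{fixed} SNR, however high, eventually lies in the QC regime, where $\bud$ bits are worth as much as $\bud$ real numbers.

\section{Acquisition System}\label{sec:sys}

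\subsection{Setup}

Fix $\delta\in(0,1/100]$. From here on, constants may depend on $\delta$ unless they are called absolute. The symbol $o(\cdot)$ refers to the limit $C\to\infty$ in \eqref{eq:range}, uniformly in all other parameters. In this limit $L\to\infty$. Our upper bounds follow from the next result, whose error analysis is in Appendix~\ref{apx:ach}.

\begin{proposition}\label{prop:ach}
There is $C=C(\delta)$ such that the following holds under \eqref{eq:range}. Let $G$ be a random variable with values in $[\delta,1/\delta]$ and $\E G\le1+\delta$, and let $B\ge1$. There is an $(M,B)$-system such that, for all $x\in\Sigma_K^*$,
\begin{equation}\label{eq:ach}
\MSE(x)\le\sum_jx_j^2\,\P\{Gx_j^2<(1+25\delta)\theta\}+3\delta K\theta+C\Eq .
\end{equation}
For $B=1$ it is a sign system that does not depend on $\sigma$ and has a polynomial-time decoder.
\end{proposition}

Write $z=x+n$. All the random choices below are independent, and all measurements are fixed in advance. We need three tools.

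\emph{Sketches.} A sketch with $D$ buckets and weights $G_j$ assigns each index $j$ a uniform bucket $b(j)$ and a uniform sign $\varepsilon_j$. Bucket $b$ has the value $w_b=\sum_{j:b(j)=b}\varepsilon_j\sqrt{G_j}\,z_j$. The sketch is \emph{unweighted} if all $G_j=1$.

\emph{Reference levels.} Non-zero thresholds will be multiples of a signal reference $g$ or a noise reference $h$. For $B\ge2$, let $g=1+\sigma$ and $h=\sigma$. For $B=1$, draw standard Gaussian vectors $\psi_1,\dots,\psi_{21}$ and distinct uniform indices $i_1,\dots,i_{21}$, and let
\[
g=\operatorname{median}_p|\langle\psi_p,z\rangle|,\qquad h=\operatorname{median}_p|\sqrt N z_{i_p}| .
\]
In each family, the signs of the $21$ functionals and of their pairwise sums and differences identify the median functional and its sign. To test whether $\langle\phi,z\rangle\ge tg$, we record the $42$ signs of $\langle\phi\pm t\psi_p,z\rangle$, and the decoder selects the relevant one. The same applies to $h$.

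\emph{Readings.} Let $q_J$ round a real number toward zero to the set $\{\pm i/(J-i):0\le i<J\}$. To \emph{read} a linear functional $w$ of $z$ at resolution $p$ and scale $\lambda$ is to form $\lambda q_J(w/\lambda)$ with $J=p2^B$. Here $\lambda$ is a fixed multiple of $g$ or $h$. There are $2J-2$ thresholds. For $B\ge2$ they can be shared among $4p$ copies of one row, and for $B=1$ each costs $42$ signs. A reading thus costs at most $200p$ measurements. To read a \emph{vector} $w\in\mathbb R^D$ at resolution $p$, we apply a uniformly random orthogonal matrix, read each entry at resolution $p$ and scale $g/\sqrt D$, and apply the inverse matrix.

\subsection{Locating the coefficients}

The decoder builds a list of candidate indices from three sources.

\emph{Rough estimate.} For $B=1$, let $\tilde x=0$. For $B\ge2$, read the vector $\Psi z$ at resolution $1$ and let $\tilde x$ be the $B$-th CoSaMP iterate.

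\emph{Coarse search.} Take $r'=\lceil100L\rceil$ unweighted sketches with $D'=\lfloor\delta M/r'\rfloor$ buckets, and record the sign of every bucket. Each sketch casts the vote $\varepsilon_j\sign(w_{b(j)})$ for index $j$. Let $T'$ be the set of indices for which at least three quarters of the votes agree.

\emph{Fine search.} This stage uses almost all of the measurements, and it rests on the following observation. For $w\in\mathbb R^d$, put $S=\sum_iw_i$. Given $s\in\{\pm1\}$ and $\tau>0$, call position $b$ \emph{$(s,\tau)$-certified} if
\[
sS\ge\tau\qquad\text{and}\qquad\sign(w_i-\delta S/d)=-s\quad\text{for all }i\ne b .
\]

\begin{lemma}\label{lem:cert}
i) If $b$ is $(s,\tau)$-certified, then $sw_b\ge(1-\delta)\tau$.
ii) If $w=st\,e_b+\xi$ with $t\ge(1+\delta/2)\tau$ and $\|\xi\|_1\le\delta\tau/(2d)$, then $b$ is $(s,\tau)$-certified.
\end{lemma}
\begin{proof}
In \emph{i}), $sw_b=sS-\sum_{i\ne b}sw_i\ge(1-\delta)sS$. In \emph{ii}), $sS\ge t-\|\xi\|_1\ge\tau$, and $|w_i|\le\delta\tau/(2d)<\delta|S|/d$ for $i\ne b$.
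\end{proof}

The same $d$ signs serve for every $b$, $s$ and $\tau$. Only the tests on $S$ have to be repeated.

Let $\Gamma=\{(1+\delta)^i:i\in\mathbb Z,\ |i|\le i_0\}$, where the constant $i_0$ is fixed in Appendix~\ref{apx:ach}. Set
\[
d=\lceil100|\Gamma|/\delta\rceil,\qquad a=16d^2/\delta^2,\qquad r=\lceil2L/a^2\rceil,
\]
and let $D$ be the largest multiple of $d$ with $rD\le(1-5\delta)M$. Draw independent copies $G_1,\dots,G_N$ of $G$. Take $r$ sketches with $D$ buckets and these common weights, and split each into blocks of $d$ buckets. In each block, record the $d$ signs above, and test $\pm S\ge\tau_\gamma$ for
\[
\tau_\gamma=\gamma ah/\sqrt D,\qquad\gamma\in\Gamma .
\]
A block costs at most $d+84|\Gamma|\le(1+\delta)d$ measurements. Put $j$ in $T_\gamma$ if, for some $s\in\{\pm1\}$, its bucket is $(s\varepsilon_j,\tau_\gamma)$-certified in at least $(1-\delta)r$ of the sketches. Here $\varepsilon_j$ is the sign of $j$ in the sketch at hand.

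Finally, discard any of the sets $T'$ and $T_\gamma$ that has more than $2K$ elements. Let $T$ be the union of the remaining sets and $\supp\tilde x$. Then $|T|\le K_1:=(2|\Gamma|+3)K$.

\subsection{Estimating the coefficients}

A bucket that holds few indices has little noise, but there are too many such buckets to read them all over the full signal range. We therefore read a few large buckets accurately and subtract their noise. The noise has a small range and is cheap to read.

Let $\beta\in(0,1]$ be a constant fixed in Appendix~\ref{apx:ach}. Put $k=\lceil K_1/\beta\rceil$ and $D_l=k2^l$, and let $\ell$ be the largest integer with $D_\ell\le\delta M/20000$. Thus $2^\ell\asymp M/K$. A \emph{forest} consists of $k$ complete binary trees of depth $\ell$, whose leaves are the buckets of an unweighted sketch. The value of a node is the sum of the leaves below it. We draw five forests. At each level $l$ of each forest we take
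\begin{enumerate}
\item[\emph{i})] a \emph{direct} reading of the vector of all $D_l$ nodes, at resolution $\lceil2^{\ell-3l/2}\rceil$; and
\item[\emph{ii})] a \emph{noise} reading of each node, at resolution $\lceil2^{3(\ell-l)/4}\rceil$ and scale $h/\sqrt{D_l}$.
\end{enumerate}
For $B=1$ we also read the $21$ functionals $\sqrt Nz_{i_p}$ at resolution $2^\ell$ and scale $g$. This gives a reading $\hat h\in[0,h]$ of $h$, and we multiply all noise readings by $\hat h/h$. For $B\ge2$, put $\hat h=h$. Summing the geometric series shows that this stage costs at most $200(5\cdot6+5\cdot9+21)D_\ell\le\delta M$ measurements.

Call $j\in T$ \emph{alone} at a node if it is the only member of $T$ below that node. Choose the smallest level at which $j$ is alone in some forest, and the first such forest. Follow the path from this node down to the leaf of $j$, and set
\begin{equation}\label{eq:v}
v_j=\varepsilon_j\Big(\text{direct reading of the node}-\sum\text{noise readings of the siblings along the path}\Big).
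\end{equation}
The sum has one term for each level below the chosen node. If $j\in T$ is never alone, set $v_j=\tilde x_j$. For $j\notin T$, set $v_j=0$. The output is $\hat x=v/\|v\|_2$, or any unit vector if $v=0$.

For $B=1$ the decoder does not know $g$. However, every term in \eqref{eq:v} is a known multiple of $g$, so it can compute $v/g$ and hence $\hat x$. This takes polynomial time, and $\sigma$ is never used. For every $B$, the total number of measurements is at most $O(KL)+2\delta M+(1+\delta)(1-5\delta)M\le M$.

\section{Discussion}\label{sec:disc}

We have shown that in noise-limited CS with $KL\ll M\ll N$, \emph{the minimax error depends to leading order on the number of measurements and not on their bit-depth}. Extra bits per measurement become worthwhile only when the number of quantization cells limits the accuracy. The $2$dB penalty of hard limiting can be avoided, but only by giving up orthogonal rows.

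These are statements about fundamental limits, and they have three restrictions. \emph{i}) The constant $C$ in our proofs is enormous, so the system is not a practical design and we report no simulations. \emph{ii}) The system must know the sparsity basis, and its guarantee holds for each signal on average over the matrix. \emph{iii}) As in~\cite{LB}, the only noise is on the signal. The construction relies on exact cancellation between rows, which independent noise at the comparators would disturb.

We have not determined the leading constant when $M$ is a fixed multiple of $KL$ or of $N$, or when $\En$ and $\Eq$ are comparable. It would also be useful to know how much of the $2$dB can be regained with short blocks.

\appendix
\section{Proof of Proposition~\ref{prop:ach}}\label{apx:ach}

Fix $x\in\Sigma_K^*$ with support $\Omega$. Call a quantity \emph{negligible} if it is $o(K\theta)+O(\Eq)$. Both $\sigma^2K/M$ and $(K/M)^2(\sigma^2+4^{-B})$ are negligible. We first bound the error of a reading.

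\begin{lemma}\label{lem:read}
If $t=t'+t''$, then
\begin{equation}\label{eq:q}
|t-q_J(t)|\le\min\{|t|,(1+|t|)^2/J\}\le4(1+|t'|)^2/J+2|t''| .
\end{equation}
On average over the rotation, the reading $\hat w$ of a vector $w$ satisfies
\begin{equation}\label{eq:vec}
\E\|\hat w-w\|_2^2\le24\,(g^2+\|w\|_2^4/g^2)/J^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $t\ge0$ and $q=q_J(t)$ we have $0\le\frac t{1+t}-\frac q{1+q}\le\frac1J$, which gives the first inequality. For the second, either $|t''|\le|t'|$ and $1+|t|\le2(1+|t'|)$, or else $|t|\le2|t''|$. For \eqref{eq:vec}, use $(1+|t|)^4\le8(1+t^4)$ and the fact that each rotated entry has fourth moment at most $3\|w\|_2^4/D^2$.
\end{proof}

Let $W=\E(\|\tilde x-x\|_2^2\mid n)$. Since $\|\Psi\|_F^2\le1.1N$, we have $\E\|\Psi n\|_2^8=O(\sigma^8)$. For $B\ge2$, \eqref{eq:cosamp} and \eqref{eq:vec} then give
\begin{equation}\label{eq:W}
(\E W^2)^{1/2}=O(\sigma^2+4^{-B}).
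\end{equation}
For $B=1$ this holds because $W=1$.

Call $j$ \emph{typical} if $n_j^2\le10\sigma^2L/N$. This fails with probability at most $e^{-5L}$. Let $\good$ be the event that
\[
\|n_{\Omega^c}\|_2^2\ge\sigma^2/2,\qquad\|n\|_4^4\le4\sigma^4/N,\qquad\text{at most $K/2$ indices are atypical},
\]
and, if $B=1$, that at most three of $i_1,\dots,i_{21}$ lie in $\Omega$. Eighth central moments for the first two conditions, Markov's inequality for the third and a union bound for the last give
\begin{equation}\label{eq:good}
\P(\good^c)=O((K/N)^4).
\end{equation}
On $\good$ we have $\|n\|_2^2\le2\sigma^2$ and $\max\{1-\sqrt2\sigma,\sigma/\sqrt2\}\le\|z\|_2\le1+\sqrt2\sigma$, so $\|z\|_2\asymp1+\sigma$. Put
\[
\Xi=\max\Big\{\frac g{1+\sigma},\ \frac{1+\sigma}g,\ \frac h\sigma,\ \frac\sigma h,\ \frac{N^{1/4}\|n\|_4}\sigma\Big\}\ge1,
\]
and note that $\|n\|_2\le\Xi\sigma$. Let $\E'$ denote expectation restricted to $\good$ if $B=1$, and ordinary expectation if $B\ge2$. We claim that
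\begin{equation}\label{eq:Xi}
\E'\,\Xi^6\le C_1
\end{equation}
for an absolute constant $C_1$. This is clear for $B\ge2$. For $B=1$, the ratio $g/\|z\|_2$ is the median of $21$ independent absolute standard normals. On $\good$, the event $h/\sigma\le t$ forces at least eight of the $21$ variables $\sqrt N|n_{i_p}|/\sigma$ to be at most $t$, and likewise for $h/\sigma\ge t$. Both ratios thus have lower tails $O(t^8)$ and Gaussian upper tails, which proves the claim.

The two searches are analyzed conditionally on the noise, so that different sketches are independent. The next lemma describes one sketch.

\begin{lemma}\label{lem:clt}
Fix $n$ as in $\good$ and weights in $[\delta,1/\delta]$. In a sketch with $D\asymp M/L$ buckets, write $\varepsilon_jw_{b(j)}=\sqrt{G_j}z_j+\xi_j$. The distribution function of $\xi_j$ is uniformly within $o(1)$ of that of a centered normal variable with variance between $\delta\sigma^2/(3D)$ and $\sum_iG_in_i^2/D$. If $j$ is typical, then $\sqrt{G_j}|n_j|=o(\sigma/\sqrt D)$.
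\end{lemma}
\begin{proof}
A member of $\Omega\setminus\{j\}$ shares the bucket of $j$ with probability at most $K/D=o(1)$. The indices outside $\Omega\cup\{j\}$ contribute independent symmetric terms. Their total variance lies in the stated range, since $n_j^2\le2\sigma^2/\sqrt N$. Their third absolute moments sum to $O(\|n\|_3^3/D)=O(\sigma^3/(D\sqrt N))$. The Berry--Esseen theorem gives an error $O(\sqrt{D/N})=o(1)$. The last claim follows from $LD/N=O(M/N)$.
\end{proof}

Let $A=32000/\delta$. Split the missed energy as $\|x_{T^c}\|_2^2=X+Y$, where $X$ collects the entries with $x_j^2\le A\theta$ and $Y$ collects the rest. Always $X\le AK\theta$. The coarse search controls $Y$.

\begin{lemma}\label{lem:Y}
$\E'Y$ is negligible.
\end{lemma}
\begin{proof}
Condition on $n$, the references and $\tilde x$, and assume $\good$. By Lemma~\ref{lem:clt}, a vote for a typical $j\notin\Omega$ takes each value with probability at most $0.55$. By Hoeffding's inequality, $j\in T'$ with probability at most $2e^{-0.08r'}\le2e^{-8L}$. The set $T'$ is discarded only if it contains more than $K/2$ such indices, which has probability at most $4e^{-7L}$.

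Now let $x_j^2=u\theta$ with $u>A$, and suppose that $|n_j|\le|x_j|/2$. By Chebyshev's inequality, a vote differs from $\sign(x_j)$ with probability at most
\[
p=\frac K{D'}+\frac{8\sigma^2}{D'x_j^2}\le\frac K{D'}+\frac{500}{\delta u}.
\]
Hence $j\notin T'$ with probability at most $2^{r'}p^{r'/4}\le e^{-25L}+(A/(2u))^{25L}$. The excluded event $|n_j|>|x_j|/2$ has unconditional probability at most $e^{-uLN/(4M)}$.

A missed index lies outside $\supp\tilde x$, and the entries of $x$ there have total energy at most $\|\tilde x-x\|_2^2$. Therefore
\[
\E Y\le\E(W1_{\good^c})+5e^{-7L}\,\E W+K\theta\sup_{u>A}u\Big[\Big(\frac A{2u}\Big)^{25L}+e^{-uLN/(4M)}\Big].
\]
The supremum is $o(1)$. By \eqref{eq:W}, \eqref{eq:good} and the Cauchy--Schwarz inequality, the first two terms are $O((K/N)^2(\sigma^2+4^{-B}))$.
\end{proof}

The fine search controls $X$ and determines the leading constant. Let $\Xi_0=(C_1A/\delta)^{1/6}$, and fix $i_0$ so that $(1+\delta)^{i_0}\ge2\Xi_0$.

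\begin{lemma}\label{lem:X}
$\E X\le\sum_jx_j^2\,\P\{Gx_j^2<(1+25\delta)\theta\}+(\delta+o(1))K\theta$.
\end{lemma}
\begin{proof}
By \eqref{eq:good}, \eqref{eq:Xi} and Chebyshev's inequality, with probability at least $1-\delta/A-o(1)$ the event $\good$ holds, $\Xi\le\Xi_0$, and $\sum_iG_in_i^2\le(1+2\delta)\sigma^2$. Condition on such noise, references and weights. There is $\gamma\in\Gamma$ for which $\tau=\tau_\gamma$ satisfies
\begin{equation}\label{eq:tau}
1+5\delta\le\frac{\tau\sqrt D}{a\sigma}\le(1+5\delta)(1+\delta).
\end{equation}

We first show that $T_\gamma$ is retained. Let $j\notin\Omega$ be typical, and fix $s$. If its bucket is $(s\varepsilon_j,\tau)$-certified, then Lemma~\ref{lem:cert} gives $s\xi_j\ge(1-\delta)\tau-o(\sigma/\sqrt D)$. The standard normal tail at $t\ge0$ is at most $\frac12e^{-t^2/2}$, and $a$ is a constant. By Lemma~\ref{lem:clt}, for large $C$ this event has probability at most
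\[
p=\exp\Big(-\frac{(1-\delta)^2(1+5\delta)^2}{1+2\delta}\cdot\frac{a^2}2\Big).
\]
Since $(1-\delta)^3(1+5\delta)^2/(1+2\delta)\ge1+4\delta$ and $3\delta a^2/2\ge\ln2$, we obtain
\[
\P(j\in T_\gamma)\le2\cdot2^rp^{(1-\delta)r}\le2e^{-(1+\delta)ra^2/2}\le2e^{-(1+\delta)L}.
\]
The expected number of such indices in $T_\gamma$ is at most $2Ke^{-\delta L}$. Thus $|T_\gamma|\le2K$ with probability $1-o(1)$.

Next let $j\in\Omega$ be typical, with $G_jx_j^2\ge(1+25\delta)\theta$. For large $C$ we have $a^2\sigma^2/D\le\theta/(1-6\delta)$. Also $(1+\delta)^4(1+5\delta)^2/(1-6\delta)\le1+25\delta$. So \eqref{eq:tau} gives $\sqrt{G_j}|x_j|\ge(1+\delta)\tau$, and therefore $\sqrt{G_j}|z_j|\ge(1+\delta/2)\tau$.

In one sketch, another member of $\Omega$ falls in the block of $j$ with probability at most $dK/D=o(1)$. The contribution $\xi\in\mathbb R^d$ of the indices outside $\Omega$ to this block has $\E\|\xi\|_1\le2d\sigma/\sqrt D$. Hence
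\[
\P\{\|\xi\|_1>\delta\tau/(2d)\}\le4d^2/(\delta a)=\delta/4 .
\]
By Lemma~\ref{lem:cert}, the bucket of $j$ is $(\sign(z_j)\varepsilon_j,\tau)$-certified with probability at least $1-\delta/2$. Since $r\to\infty$, we have $j\in T_\gamma$ with probability $1-o(1)$.

Removing the conditioning, every $j\in\Omega$ satisfies
\[
\P(j\notin T)\le\P\{Gx_j^2<(1+25\delta)\theta\}+\delta/A+o(1).
\]
Multiply by $x_j^2$ and sum over the entries with $x_j^2\le A\theta$.
\end{proof}

It remains to bound the error on the list itself.

\begin{lemma}\label{lem:amp}
There is an absolute constant $C_0\ge1$ such that, on average over the forests and their rotations,
\[
\E\|(v-x)_T\|_2^2\le C_0\beta\|x_{T^c}\|_2^2+4\|n_T\|_2^2+O(\Xi^6)\Big(\frac{\sigma^2K}M+\Eq\Big)+O\Big(\frac{K^2}{M^2}\Big)\|\tilde x-x\|_2^2 .
\]
\end{lemma}
\begin{proof}
Here $z$, $T$, $\tilde x$, $g$ and $h$ are fixed. In one forest, $j\in T$ fails to be alone at level $l$ with probability at most $K_1/D_l\le2^{-l}$. It is never alone with probability at most $2^{-5\ell}$, which accounts for the last term.

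Otherwise, the chosen node minus the siblings equals the leaf of $j$. Thus $v_j-x_j$ is, up to signs, a sum of four terms: $n_j$, the other indices in the leaf, the error of the direct reading, and the total error of the noise readings. We bound the sum over $j\in T$ of the mean square of each of the last three.

\emph{The leaf.} Condition on the leaves of the members of $T$, which determine the chosen nodes. The leaf of $j$ and the siblings in \eqref{eq:v} contain no other member of $T$, and the indices in $T^c$ remain independent and uniform. The leaves therefore contribute at most
\[
K_1\|z_{T^c}\|_2^2/D_\ell\le2\beta\|x_{T^c}\|_2^2+O(\Xi^2\sigma^2K/M).
\]

\emph{Direct readings.} The vector $w$ of node values at any level has $\E\|w\|_2^4\le3\|z\|_2^4$. By \eqref{eq:vec}, the direct reading at level $l$ has total mean square error $O(\Xi^6(1+\sigma)^2\,8^l4^{-\ell-B})$. An index uses level $l\ge1$ of a given forest only if it is not alone at level $l-1$ in any of the other four. This event is independent of the given forest and has probability at most $16^{1-l}$. Moreover, indices that are alone at level $l$ occupy distinct nodes. The contribution is therefore at most
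\[
5\sum_{l\ge0}16^{1-l}\,O\big(\Xi^6(1+\sigma)^2\,8^l4^{-\ell-B}\big)=O\big(\Xi^6(1+\sigma)^2\Eq\big).
\]

\emph{Noise readings.} Let $\omega=1-\hat h/h\in[0,1]$. For $B\ge2$ it is zero, and for $B=1$ we have $\omega\le2^{-\ell}(g/h+h/g)$ by \eqref{eq:q}. In both cases $\omega\sigma=O(\Xi^2(1+\sigma)\sqrt{\Eq})$.

Condition again on the leaves of $T$. Write a sibling at level $l$ as $w'+w''$, the contributions of $n_{T^c}$ and $x_{T^c}$ respectively. Since $D_l\le N$,
\[
\E w'^2\le\frac{\Xi^2\sigma^2}{D_l},\qquad
\E w'^4\le\frac{3\|n\|_2^4}{D_l^2}+\frac{\|n\|_4^4}{D_l}\le\frac{4\Xi^4\sigma^4}{D_l^2},\qquad
\E w''^2=\frac{\|x_{T^c}\|_2^2}{D_l}.
\]
Let $\lambda=h/\sqrt{D_l}$. By \eqref{eq:q}, the rescaled reading errs by at most $8(\lambda+w'^2/\lambda)/J+\omega|w'|+3|w''|$. Its root mean square error is thus at most
\[
D_l^{-1/2}\big(24\,\Xi^3\sigma\,2^{-3(\ell-l)/4}+\omega\Xi\sigma+3\|x_{T^c}\|_2\big).
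\]
Now $D_l^{-1/2}2^{-3(\ell-l)/4}=D_\ell^{-1/2}2^{-(\ell-l)/4}$ and $\sum_{l\ge1}D_l^{-1/2}\le3k^{-1/2}$. Sum over $l$ by Minkowski's inequality, square, and multiply by $K_1$. The result is at most an absolute constant times
\[
\Xi^6\sigma^2K_1/D_\ell+\beta\omega^2\Xi^2\sigma^2+\beta\|x_{T^c}\|_2^2 .
\]
The lemma follows, because $(1+\sigma)^2\Eq\le2\Eq+2\sigma^2K/M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}]
Set $\beta=\delta/(7C_0A)$. Separating typical and atypical indices gives
\[
\E\|n_T\|_2^2\le10K_1\sigma^2L/N+\sqrt3\,\sigma^2e^{-5L/2}=o(K\theta).
\]
Write $\Delta=\|v-x\|_2^2=X+Z$ with $Z=Y+\|(v-x)_T\|_2^2$. By Lemmas~\ref{lem:Y} and~\ref{lem:amp}, together with \eqref{eq:W} and \eqref{eq:Xi}, $\E'Z$ is at most $\delta K\theta/7$ plus a negligible term.

If $\Delta<1$, the angle between $v$ and $x$ is acute and its sine is at most $\sqrt\Delta$. Then $\|\hat x-x\|_2^2\le2(1-\sqrt{1-\Delta})\le\Delta+\Delta^2$. In all cases $\|\hat x-x\|_2^2\le4$. Since $X\le1$, it follows that
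\[
\|\hat x-x\|_2^2\le\Delta+3\Delta\min\{\Delta,1\}\le X+3X^2+7Z .
\]
Here $X^2\le(AK\theta)^2=o(K\theta)$, because $K\theta\le4\En\le4/C$. For $B=1$ the event $\good^c$ adds at most $4\P(\good^c)=O(\Eq)$. Lemma~\ref{lem:X} now gives \eqref{eq:ach}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:each} and Corollary~\ref{cor:regime}}\label{apx:main}

We first show that a weak coefficient cannot be located. The argument combines the likelihood-ratio converse of channel coding~\cite{VH} with the one-spike-per-block prior used for sparse normal means~\cite{Joh}.

\begin{lemma}\label{lem:hide}
Fix $\nu\in(0,1)$. Let $I$ be uniform on a set of $\lfloor N/K\rfloor$ indices. Given $I=j$, let an observation have law $P_j$, with density $\Lambda_j$ relative to a probability measure $P_0$. Call $j$ \emph{weak} if $\ln\E_{P_j}\Lambda_j^\nu\le\nu(1-\nu)L$. Then every estimator of $e_I$ has mean square error at least $\P(I\text{ is weak})-o(1)$.
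\end{lemma}
\begin{proof}
Let $\bar\Lambda$ be the average of the $\Lambda_j$. The observation has density $\bar\Lambda$, so $\P\{\bar\Lambda\le e^{-\nu L/4}\}\le e^{-\nu L/4}$. For weak $j$, Markov's inequality gives $P_j\{\Lambda_j\ge e^{(1-\nu/2)L}\}\le e^{-\nu^2L/2}$. Outside these events, the posterior probability of the true index is
\[
p_I=\frac{\Lambda_I}{\lfloor N/K\rfloor\bar\Lambda}\le2e^{-\nu L/4}.
\]
The best estimator is the posterior mean, and its squared error is at least $(1-p_I)^2$.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the row space of $\Phi$. The \emph{gain} of a system is the random variable $G=N\|\Pi e_I\|_2^2/M$, where $I$ is uniform on $\{1,\dots,N\}$ and independent of $\Phi$. Since $\Pi$ has trace at most $M$, we have $\E G\le1$. We write $G\vee\delta=\max\{G,\delta\}$.

\begin{lemma}\label{lem:low}
An unquantized system with gain $G$ satisfies, for every $x\in\Sigma_K^*$,
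\[
\overline{\MSE}(x)\ge\sum_jx_j^2\,\P\{(G\vee\delta)x_j^2\le(1-\delta)\theta\}-o(K\theta).
\]
\end{lemma}
\begin{proof}
List the non-zero entries of $x$ as $u_1,\dots,u_K$, padding with zeros. Choose disjoint sets $V_1,\dots,V_K$ of size $\lfloor N/K\rfloor$ uniformly at random, and choose $I_m$ uniformly in $V_m$. Then $\sum_mu_me_{I_m}$ is a uniformly permuted copy of $x$.

We bound the error on each $V_m$ separately, revealing to the decoder all the sets and all the indices except $I_m$. The data then reduce to $\Pi(u_me_{I_m}+n)$. Taking $P_0$ to be the law of $\Pi n$, we have
\[
\ln\E_{P_j}\Lambda_j^\nu=\nu(1+\nu)\frac{Nu_m^2\|\Pi e_j\|_2^2}{2\sigma^2}.
\]
At $j=I_m$ this is distributed as $\nu(1+\nu)L\,Gu_m^2/\theta$. With $\nu=\delta/2$, the index is weak whenever $Gu_m^2\le(1-\delta)\theta$. Apply Lemma~\ref{lem:hide}, multiply by $u_m^2$, and sum over the $m$ with $u_m^2\le\theta/\delta$. The other entries contribute nothing to the stated sum.
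\end{proof}

The next lemma is the cell-counting argument of~\cite{TV,JLBB}, adapted to random systems and arbitrary thresholds.

\begin{lemma}\label{lem:count}
If $2\le K\le M$, then $R(M,B)\ge\Eq/1000$.
\end{lemma}
\begin{proof}
Let $x$ be uniform on the unit sphere of the first $K$ coordinates, which has dimension $p=K-1$. Condition on $n$ and on the system. The thresholds define at most $m=M2^B$ affine hyperplanes. Let $f(m,p)$ be the largest number of regions into which $m$ hyperplanes cut a $p$-sphere. The usual recursion $f(m,p)\le f(m-1,p)+f(m-1,p-1)$ gives $f(m,p)\le2\sum_{i\le p}\binom mi\le2(em/p)^p$. The output is constant on each region.

A ball of radius $\epsilon=p/(4em)$ meets the sphere within a cap of chordal radius $2\epsilon$, whose normalized area is at most $\frac12(2\epsilon)^p$. Thus $\P\{\|\hat x-x\|_2\le\epsilon\}\le2^{-p}\le\frac12$. The MSE is at least $\epsilon^2/2\ge\Eq/(128e^2)$.
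\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Proposition~\ref{prop:ach} with $G=G_0\vee\delta$, where $G_0$ is uniform on $[0,2]$. This is the randomization familiar from the game of Bell and Cover~\cite{BC}. Each term of the sum in \eqref{eq:ach} is at most $(1+25\delta)\theta/2$. The largest entry of $x$ contributes nothing, since its energy is at least $1/K$ and $\delta/K\ge2\theta$ for large $C$. Hence $\MSE(x)\le(1+37\delta)\En+C\Eq$.

For the lower bound, let $\kappa\in[\frac12,1]$; we need $\kappa=1$ here and $\kappa=2/\pi$ in Appendix~\ref{apx:orth}. Put $u_0=1/(2\kappa)$. Draw $U$ from the density $2u_0^2/u^3$ on $[u_0,\infty)$, and replace it by $0$ if it exceeds $1/\delta$. For $0<t\le1/\delta$ we have $\E\,U1_{\{U\le t\}}\ge2u_0-2u_0^2/t$. So if $H\ge0$ is independent of $U$ and $\E H\le\kappa$, then
\begin{equation}\label{eq:game}
\E\,U1_{\{(H\vee\delta)U\le1-\delta\}}\ge\frac1\kappa-\frac{\kappa+\delta}{2\kappa^2(1-\delta)}\ge\frac1{2\kappa}-4\delta .
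\end{equation}
Take independent copies $U_1,\dots,U_{K-1}$ of $U$, and use the amplitudes
\begin{equation}\label{eq:prior}
u_m=\sqrt{\theta U_m}\quad(m<K),\qquad u_K=\Big(1-\sum_{m<K}u_m^2\Big)^{1/2}.
\end{equation}
For large $C$ we have $u_K\ge1/2$. Average Lemma~\ref{lem:low} over these amplitudes and apply \eqref{eq:game} with $H=G$ and $\kappa=1$. This gives $R(M,\infty)\ge(1-8\delta-o(1))\En$. Take $\delta=\eta/100$. The last inequality of the theorem is Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
Let $\delta=\eta/100$, let $G$ be the gain of the given system, and put $G'=\min\{G\vee\delta,1/\delta\}$. Apply Proposition~\ref{prop:ach} with $G'$, $B=1$ and $M'=\lfloor(1+\eta)M\rfloor\ge(1+30\delta)M$ measurements. The corresponding level $\theta'=\theta M/M'$ satisfies $(1+25\delta)\theta'\le(1-\delta)\theta$. If $G'x_j^2\le(1-\delta)\theta$, then either $(G\vee\delta)x_j^2\le(1-\delta)\theta$ or $x_j^2\le\delta\theta$. Comparing \eqref{eq:ach} with Lemma~\ref{lem:low} gives
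\[
\MSE_{\rm sign}(x)\le\overline{\MSE}_{\rm unquantized}(x)+(4\delta+o(1))K\theta+O((K/M)^2).
\]
Since $K\theta\le4\En$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regime}]
Theorem~\ref{thm:main} applies with $M=\lfloor\bud/B\rfloor$ for each fixed $B$ in case \emph{i}). In case \emph{ii}) it applies uniformly for $B\le\log_2\rho$, since $\mathcal E_1\le1/\rho$. In these ranges
\[
\En\sim B\,\mathcal E_1,\qquad\Eq\asymp\rho B^24^{-B}\mathcal E_1 .
\]
Moreover, if $B'$ is in range, then every $B\ge B'$ has $R_B\ge R(\lfloor\bud/B'\rfloor,\infty)\ge(1-o(1))B'\mathcal E_1$. Taking $B'=2$ proves \emph{i}).

For \emph{ii}), put $B_0=\frac12\log_2\rho$. The choice $B=\lceil B_0+\log_2B_0\rceil$ has $\Eq=O(\mathcal E_1)$ and hence $R_B\sim B_0\mathcal E_1$. Fix $\epsilon\in(0,\frac12)$. Bit-depths above $(1+\epsilon)B_0$ are eventually worse, by the preceding bound. Bit-depths below $(1-\epsilon)B_0$ are eventually worse, because their error is at least of order $\rho^\epsilon\mathcal E_1$. Thus $B^*\sim B_0$, and the two bounds give $R_{B^*}\sim B^*\mathcal E_1$.
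\end{proof}

\section{Proof of Theorem~\ref{thm:orth}}\label{apx:orth}

We first show that a comparator cannot be efficient for shifts in both directions. Define
\[
\alpha(t)=\tfrac2\pi e^{-(1-2/\pi)t^2}\ \ (t\le0),\qquad
\alpha(t)=\tfrac2\pi e^{(2/\pi-1/2)t^2}\ \ (0<t\le2),\qquad
\alpha(t)=1\ \ (t>2).
\]

\begin{lemma}\label{lem:alpha}
For all $t$ we have $\alpha(t)+\alpha(-t)\le4/\pi$. Moreover, let $P_c$ be the law of $1_{\{c+\zeta>t\}}$ with $\zeta$ standard normal, and let $\Lambda=dP_c/dP_0$. For $c\ge0$ and $\nu\in(0,1)$,
\[
\ln\E_{P_c}\Lambda^\nu\le\nu(1+\nu)\,44^\nu\,\alpha(t)\,c^2/2 .
\]
For $c<0$ the same holds with $\alpha(-t)$ in place of $\alpha(t)$.
\end{lemma}
\begin{proof}
For $|t|\le2$ the sum $\alpha(t)+\alpha(-t)$ is convex in $t^2$. It equals $4/\pi$ at $t=0$, and it is less than $\frac2\pi(1.73+0.24)$ at $t=2$. For $|t|>2$ it is less than $1+\frac2\pi\cdot0.24<4/\pi$.

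By symmetry, assume $c\ge0$. If $t>2$, Jensen's inequality bounds $\E_{P_0}\Lambda^{1+\nu}$ by its unquantized value $e^{\nu(1+\nu)c^2/2}$, as required.

Let $t\le2$, and let $F$ and $\varphi$ be the standard normal distribution function and density. P\'olya's inequality~\cite{Pol} states that $4F(u)F(-u)\ge e^{-2u^2/\pi}$. Differentiating the relative entropy in $c$ gives
\[
\mathrm{KL}(P_c\|P_0)=\iint_{-t\le u\le u'\le c-t}\frac{\varphi(u')\varphi(u)}{F(u)F(-u)}\,du\,du' .
\]
The integrand is at most $\frac2\pi\exp(-u'^2/2+(2/\pi-1/2)u^2)$. For $u\ge0$ this is at most $\frac2\pi e^{-(1-2/\pi)u^2}$, and for $u<0$ it is at most $\frac2\pi e^{(2/\pi-1/2)t^2}$. In both cases it is at most $\alpha(t)$, so $\mathrm{KL}(P_c\|P_0)\le\alpha(t)c^2/2$.

Finally, $\Lambda\le1/F(-2)<44$. Comparing second derivatives shows that, for $0<\lambda\le44$,
\[
\lambda^{1+\nu}-1-(1+\nu)(\lambda-1)\le\nu(1+\nu)44^\nu(\lambda\ln\lambda-\lambda+1).
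\]
Set $\lambda=\Lambda$ and take expectations under $P_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
We may assume that every row is non-zero and has a threshold. Rescale the rows to have norm $\sqrt N/\sigma$. The entries of $\Phi n$ are then independent standard normals, and the numbers $G_j=\sigma^2\|\Phi e_j\|_2^2/M$ have average $1$.

Take the amplitudes \eqref{eq:prior} with $\kappa=2/\pi$, the indices $I_m$ from the proof of Lemma~\ref{lem:low}, and independent uniform signs $s_m$. Let $x=\sum_{m<K}s_mu_me_{I_m}+u_Ke_{I_K}$.

Fix $m<K$. Let $x^0$ be the signal obtained by setting $U_m=0$ in \eqref{eq:prior}. It does not depend on $U_m$, $s_m$ or $I_m$, and
\[
x-x^0=s_mu_me_{I_m}+\chi e_{I_K},\qquad|\chi|\le u_m^2 .
\]
Let $P_0$ be the law of the measurements under $x^0$, and let $t_i$ be the $i$-th threshold minus $(\Phi x^0)_i$. For $c\in\mathbb R^M$ define
\[
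\|c\|_*^2=\sum_{i:\,c_i>0}\alpha(t_i)c_i^2+\sum_{i:\,c_i<0}\alpha(-t_i)c_i^2 .
\]
The function $\|\cdot\|_*$ is subadditive, positively homogeneous and at most $\sqrt2\|\cdot\|_2$. Put $H=\sigma^2\|s_m\Phi e_{I_m}\|_*^2/M$. This variable is independent of $U_m$. Averaging first over $s_m$ and using Lemma~\ref{lem:alpha} gives $\E H\le2/\pi$.

Reveal everything to the decoder except the position of $I_m$ in $V_m$. The measurements are independent given the signal, so Lemma~\ref{lem:alpha} shows that at $j=I_m$,
\[
\ln\E_{P_j}\Lambda_j^\nu\le\nu(1+\nu)44^\nu\,\frac{\|\Phi(x-x^0)\|_*^2}2
\le\nu(1+\nu)44^\nu\,L\,U_m\Big(\sqrt H+u_m\sqrt{2G_{I_K}}\Big)^2 .
\]
We have $u_m^2\le\theta/\delta=o(1)$ and $\E G_{I_K}=1$. With probability $1-o(1)$, the last factor is therefore at most $(1+\delta/2)(H\vee\delta)$. Choose $\nu$ so small that $(1+\nu)44^\nu(1-\delta/2)\le1-\nu$. Outside an event of probability $o(1)$, the index $I_m$ is then weak whenever $(H\vee\delta)U_m\le1-\delta$.

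By Lemma~\ref{lem:hide} and \eqref{eq:game}, the mean square error on $V_m$ is at least $(\pi/4-4\delta-o(1))\theta$. Summing over $m<K$ gives $(\pi/2-8\delta-o(1))\En$. Take $\delta=\eta/100$.
\end{proof}

\end{document}
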